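\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\ensuremath{\bm{\mathrm{#1}}}}
\newcommand{\Phim}{\mat{\Phi}}
\newcommand{\Am}{\mat{A}}
\newcommand{\Bm}{\mat{B}}
\newcommand{\Cm}{\mat{C}}
\newcommand{\Em}{\mat{E}}
\newcommand{\Mm}{\mat{M}}
\newcommand{\Xm}{\mat{X}}
\newcommand{\Ym}{\mat{Y}}
\newcommand{\uv}{\mat{u}}
\newcommand{\vv}{\mat{v}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\mpool}{m_{\text{pool}}}

\begin{document}
\title{Thin matrix products in $\Oh(n^2)$ operations,\\ and binary embeddings at constant cost per entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an $n\times n^{0.172}$ matrix and an $n^{0.172}\times n$ matrix over any ring can be multiplied with $\Oh(n^2)$ operations, additions included. This is optimal, and removes the logarithmic factors from Coppersmith's bound of 1982. It follows that a batch of signals can be embedded with an arbitrary matrix having polynomially many rows, and all the resulting binary codes compared, with a constant number of operations per input or output entry.
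\end{abstract}

\section{Introduction}

Comparing many high-dimensional signals is expensive, and a standard remedy is to compare short representations of them. Random projections approximately preserve Euclidean distances \cite{jl}, and their signs approximately preserve angles \cite{charikar}. Valsesia and Magli \cite{vm} adapt the signs to a reference signal by keeping the $m$ largest of $\mpool$ Gaussian projections. In all these methods more projections give more accuracy, but they appear to cost more twice: when the signals are embedded, and when the codes are compared. Structured matrices reduce the first cost to a logarithmic number of operations per input entry \cite{ac,al}; see \cite{fhl} for the question of reaching a constant. They do so by replacing the matrix, so the analysis of the embedding has to be redone, a task left as future work in \cite{vm}.

For a batch of signals, both steps are matrix products in which one of the three dimensions is small. Write $\langle a,b,c\rangle$ for the product of an $a\times b$ and a $b\times c$ matrix. Brockett and Dobkin \cite{bd} computed $\langle n,\log n,n\rangle$ with $n^2+o(n^2)$ multiplications, not counting additions. Coppersmith \cite{cop82} showed that $\Oh(n^2\log^2 n)$ multiplications suffice for $\langle n,n^\alpha,n\rangle$ when
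\begin{align*}
\alpha<\alpha_0=\frac{2\log 2}{5\log 5}=0.17227\ldots,
\end{align*}
and the total number of operations in his method is $n^2(\log n)^{\Oh(1)}$ \cite{williams}. Later work enlarged the range of $\alpha$ with the weaker bound $n^{2+o(1)}$, see e.g.\ \cite{cop97,vxxz}. To our knowledge, a total of $\Oh(n^2)$ operations was not known for any $\alpha>0$.

In this paper we prove that $\Oh(n^2)$ operations suffice for every $\alpha<\alpha_0$ (Theorem~\ref{thm:main}). Hence, up to a fixed power of the problem size, additional projections do not change the order of the cost. This holds for the Gaussian matrix itself, and equally for a learned one.

We start from the identity of Sch\"onhage \cite{schonhage} that Coppersmith used. Dividing the products in its powers into a few private ones for each output and a small shared set is an idea of Alman and Vassilevska Williams \cite{avw}, who used it to compute selected entries of a thin product.\footnote{Reference \cite{avw} is quoted from memory. None of its results is assumed here.} It is related to the non-rigidity of Kronecker powers \cite{aw,alman}. The main new step is Theorem~\ref{thm:sum}, which adds up all the shared contributions at linear cost. Its proof borrows the halving recursion of Spielman's codes \cite{spielman}, erasure decoding by peeling \cite{lmss}, and Tanner's codes on graphs \cite{tanner}. Applying a Kronecker power one axis at a time was also recently shown to be suboptimal, by a small power of the logarithm, in work on the Fourier transform \cite{openai}.

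\section{Proposed method}

\subsection{Preliminaries}

We count the additions, subtractions and multiplications of a straight-line program over a ring. Multiplication by a fixed integer is a constant number of additions, and renaming values costs nothing.

A \emph{scheme} for $\langle a,b,c\rangle$ consists of a finite set $\Lambda$, integer linear forms $\varphi_\tau,\psi_\tau$ for $\tau\in\Lambda$, and an integer matrix $\Cm$, such that every entry $o$ of the product satisfies
\begin{align}\label{eq:scheme}
(\Am\Bm)_o=\sum_{\tau\in\Lambda}\Cm_{o,\tau}\,\varphi_\tau(\Am)\,\psi_\tau(\Bm).
\end{align}
This is an identity between integer coefficients, so it holds in every ring. The Kronecker product of two schemes is a scheme whose dimensions are the products of theirs. Transposition turns a scheme for $\langle a,b,c\rangle$ into one for $\langle c,b,a\rangle$.

Let $\Omega$ be an alphabet of $Q\ge2$ letters, some of which are called \emph{rare}. An \emph{array} is a ring-valued function on the words $\omega\in\Omega^J$, and the $J$ positions are its \emph{axes}. For a fixed $Q\times Q$ integer matrix $\Mm$ and a set $I$ of axes, $\Mm_I$ denotes the operator that applies $\Mm$ along every axis in $I$. Proceeding one axis at a time, it costs $\Oh(|I|)$ operations per entry. If the array is supported on a fixed set of words defined by the letters outside $I$, only the entries in that set need to be processed.

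\begin{definition}\label{def:thin}
An array $c$ is $(I,t)$-thin if $c(\omega)=0$ whenever $\omega$ has fewer than $t$ rare letters on the axes in $I$.
\end{definition}

\subsection{Proposed algorithm}

The algorithm writes the product as a transformed thin array plus products with a much smaller inner dimension. After $\Oh(\log\log n)$ repetitions the inner dimension is constant. The thin arrays are then transformed and added all together.

The first theorem supplies the scheme behind the decomposition. Apart from a very small shared set $\Lambda_1$, each output needs only a few of its products.

\begin{theorem}\label{thm:scheme}
For every $0<\varepsilon<1$ there is $\gamma>0$ such that, for all large even $h$, there is a scheme for $\langle p,q,p\rangle$ with
\begin{align*}
|\Lambda|=5^{10h},\qquad p=5^{5h}/h^{\Theta(1)},\qquad q=4^h/h^{\Theta(1)},
\end{align*}
and a set $\Lambda_1\subset\Lambda$ with $|\Lambda_1|\le e^{-\gamma h}|\Lambda|$, such that each row of $\Cm$ has at most $q^\varepsilon$ nonzero entries outside $\Lambda_1$.
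\end{theorem}

\begin{proof}
Consider left variables $x_1,x_2,u$, right variables $y_1,y_2,v,w$, and the five pairs of forms
\begin{align*}
\varphi_{11}&=x_1, & \psi_{11}&=y_1+w,\\
\varphi_{12}&=x_1-u, & \psi_{12}&=y_2,\\
\varphi_{21}&=x_2, & \psi_{21}&=y_1-v,\\
\varphi_{22}&=x_2+u, & \psi_{22}&=y_2+v,\\
\varphi_{*}&=-x_1-x_2, & \psi_{*}&=y_1+y_2.
\end{align*}
Their five products add up to $x_1w+uv$. Take Kronecker products over $5h$ positions. The left variables are now words in $\{x_1,x_2,u\}^{5h}$, the right variables are words in $\{y_1,y_2,v,w\}^{5h}$, and $\tau$ ranges over $\{11,12,21,22,*\}^{5h}$.

Let $p_1=\lfloor 2^{4h}/h^2\rfloor$ and $q_1=\lfloor\binom{h}{h/2}/h^2\rfloor$. Choose maps $f$ and $g$ from sets of positions to $\{1,\dots,p_1\}$ and $\{1,\dots,q_1\}$ with the following property. For every set $S$ of $h$ positions, $f$ is onto when restricted to the subsets of $S^c$, and $g$ is onto when restricted to the $(h/2)$-subsets of $S$. Such maps exist for large $h$: a random map misses a given value for a given $S$ with probability at most $e^{-h^2}$, and there are $2^{\Oh(h)}$ such events. For each $S$, fix a family $\mathcal{U}_S$ of $(h/2)$-subsets of $S$ on which $g$ is a bijection.

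Let $\Am$ be $p_1\times q_1$. Let $\Bm$ have $q_1$ rows and $p_2=\binom{5h}{h}2^{4h}$ columns, indexed by the pairs $(S,k)$ with $k\in\{1,2\}^{S^c}$. We substitute as follows.
\begin{itemize}
\item A left word with $u$ exactly on $U$ and $x_2$ exactly on $P$ becomes $\Am_{f(P),g(U)}$ if $|U|=h/2$.
\item A right word with $v$ on $U\in\mathcal{U}_S$, $w$ on $S\setminus U$, and $y_{k_t}$ at each $t\notin S$ becomes $\Bm_{g(U),(S,k)}$.
\item All other variables become zero.
\end{itemize}

To obtain the entry of $\Am\Bm$ in row $a$ and column $(S,k)$, pick $P\subset S^c$ with $f(P)=a$. Put $i_t=2$ for $t\in P$ and $i_t=1$ otherwise. Add the products $\varphi_\tau\psi_\tau$ over all $\tau$ such that $\tau_t=i_tk_t$ for every $t\notin S$. The result is
\begin{align*}
\bigotimes_{t\in S}(x_1w+uv)\ \otimes\ \bigotimes_{t\notin S}\varphi_{i_tk_t}\psi_{i_tk_t}.
\end{align*}
Consider a monomial that survives the substitution. Its right word already has $h$ letters $v$ or $w$ on $S$. Hence it has $y_{k_t}$ outside $S$, and its letters $v$ form a set $U\in\mathcal{U}_S$. Its left word then has $h/2$ letters $u$ on $U$, and hence has $x_{i_t}$ outside $S$. The sum is therefore $\sum_{U\in\mathcal{U}_S}\Am_{a,g(U)}\Bm_{g(U),(S,k)}$, as required.

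This is a scheme for $\langle p_1,q_1,p_2\rangle$ with $5^{5h}$ products. Fix $0<\delta<1$ with $(4e/\delta)^\delta<2^\varepsilon$, and call $\tau$ \emph{shared} if it has at most $(1-\delta)h$ stars. By Hoeffding's inequality, the shared words are a fraction at most $e^{-2\delta^2h/5}$ of all words. A word used by a given output has stars only on $S$. If it is not shared, it has fewer than $\delta h$ other symbols there. The number of such words is at most
\begin{align*}
\sum_{t<\delta h}\binom{h}{t}4^t\le(4e/\delta)^{\delta h}\le q_1^\varepsilon
\end{align*}
for large $h$.

Finally, take the Kronecker product of this scheme with its transpose, and let $\Lambda_1$ consist of the pairs with at least one shared member. Then $q=q_1^2$ and $p=p_1p_2$. The estimate for $p$ holds because $\binom{5h}{h}4^{4h}$ is the largest term in the expansion of $(1+4)^{5h}$. We may take $\gamma=\delta^2/5$.
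\end{proof}

Powers of this scheme will produce thin arrays on blocks of axes of geometrically varying sizes. Given integers $\Gamma$ and $j$, we set
\begin{align}\label{eq:sizes}
L=\lfloor\log_\Gamma j\rfloor,\qquad j_l=\lceil j/\Gamma^{L-l}\rceil\quad(0\le l\le L).
\end{align}
Thus $j_L=j$, $j_{l-1}=\lceil j_l/\Gamma\rceil$ and $\Gamma^l\le j_l\le\Gamma^{l+1}$. Two obstacles remain. Transforming one array axis by axis costs up to $j$ operations per entry. Moreover, even adding $L$ finished arrays costs $L$ operations per entry. The following theorem avoids both.

\begin{theorem}\label{thm:sum}
Let $\Gamma\ge252^4$ be an integer and $0<\theta<1$. There are $\rho_0>0$ and $l_0\ge1$ with the following property. Fix $\Omega$, with at most $\rho_0Q$ rare letters, and $\Mm$. Let $j$ be large, and let $I_{l_0},\dots,I_L$ be disjoint sets of axes with $|I_l|=j_l$ that leave at least $j/\Gamma$ of the $J$ axes unused. Given $(I_l,\theta j_l)$-thin arrays $c_l$, the array
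\begin{align}\label{eq:sum}
F=\sum_{l=l_0}^{L}\Mm_{I_l}c_l
\end{align}
can be computed with $\Oh(Q^J)$ additions and subtractions. The constant depends only on $\Gamma$, $\theta$ and $\Mm$.
\end{theorem}

\begin{proof}
Put $D=252=\binom{10}{5}$, $\beta=10^{-5}$ and $g=\lceil\log_2(2\Gamma)\rceil$. Choose, in this order, $\eta>0$, an integer $s$, and $\rho_0>0$ such that
\begin{gather*}
\eta\le D^{-2},\qquad(2\eta)^\beta\le\tfrac14,\qquad(1-\theta/2)^s\le\eta,\\
s\rho_0\le\tfrac1{16},\qquad\rho_0^{\theta/2}\le\tfrac14.
\end{gather*}
Write $s_l=sD^l$. Since $\Gamma\ge D^4$, we can choose $l_0$ so that
\begin{align}\label{eq:l0}
g\,l\,s_l\le\theta\Gamma^l/2,\qquad s_l^2\le\Gamma^l/4\qquad(l\ge l_0).
\end{align}

\emph{The recursion.} A \emph{task of stage} $r$ asks for a sum of the form \eqref{eq:sum}, restricted to the levels $l$ with $gl\ge r$. Its blocks $I_l$ are disjoint, $j_l-rs_l\le|I_l|\le j_l$, and $c_l$ is $(I_l,\theta j_l-rs_l)$-thin. The \emph{volume} of the task is the number of entries of the sum, and the axes outside the blocks are \emph{free}. By \eqref{eq:l0}, $|I_l|\ge j_l/2$ and the thinness threshold is at least $\theta j_l/2$. Hence $c_l$ is supported on a fixed set of words of density at most
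\begin{align}\label{eq:density}
2^{j_l}\rho_0^{\theta j_l/2}\le2^{-j_l}.
\end{align}

We prove the following claim. Suppose that a task of stage $r$ has volume $V$, at least $j/(2\Gamma)$ free axes, and no term with $gl=r$. Then it reduces, with $\Oh(V)$ operations, to tasks of stage $r+1$ of total volume at most $V/2$, each of which has lost $\Oh(\log j)$ free axes.

The claim implies the theorem. Starting from stage $0$, we apply it to all tasks of each stage. At stage $gl$ we first remove the term of level $l$ and evaluate it axis by axis. No term remains after stage $gL$. Only $\Oh(\log^2j)$ free axes are lost on the way, so for large $j$ enough are always available. The total cost is
\begin{align*}
\Oh(Q^J)\Big(\sum_r2^{-r}+\sum_l\Gamma^{l+1}2^{-gl}\Big)=\Oh(Q^J).
\end{align*}

\emph{Step 1: sampling axes.} Let $\mathcal{T}_l$ be the complete $(D-1)$-ary tree of depth $l$. A \emph{sample} assigns $s$ axes of $I_l$ to each leaf of $\mathcal{T}_l$, for every level $l$, all these axes being distinct. Given $\Theta\subset I_l$, call a leaf \emph{good} if one of its axes lies in $\Theta$. Call an inner node good if at most one of its children is bad. We say that $\Theta$ is good for the sample if the root is good.

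Let $|\Theta|\ge\theta j_l/2$, and first draw the axes independently and uniformly from $I_l$. A leaf is bad with probability at most $\eta$. By induction the same holds for every node, since $D^2\eta^2\le\eta$. By \eqref{eq:l0}, the axes are distinct with probability at least $1/2$. Therefore $\Theta$ is bad for a uniformly random sample with probability at most $2\eta$.

Let $W$ be the least power of $Q$ with $W\ge2j$, and draw $W$ independent samples. The probability that $\Theta$ is bad for more than $\beta W$ of them is at most $2^W(2\eta)^{\beta W}\le2^{-W}$. There are at most $L2^j<2^W$ pairs $(l,\Theta)$. We can thus fix samples $\sigma_1,\dots,\sigma_W$ such that every $\Theta\subset I_l$ with $|\Theta|\ge\theta j_l/2$ is bad for at most $\beta W$ of them.

\emph{Step 2: removing the bad words.} Let $W'=\lfloor W/8\rfloor\ge W/16$. We need a $W\times W'$ matrix $\Em$ of nonnegative integers, with row sums $4$, such that every nonempty set of at most $\beta W$ rows has a column in which its entries sum to exactly $1$. Let each row pick four columns independently at random. If $t$ rows violate the condition, their $4t$ picks lie in at most $2t$ columns. The probability that this happens for some $t$ rows is at most
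\begin{align*}
\binom{W}{t}\binom{W'}{2t}\Big(\frac{2t}{W'}\Big)^{4t}\le\Big(\frac{1024e^3t}{W}\Big)^t\le4^{-t}.
\end{align*}
These bounds sum to less than $1$, so $\Em$ exists.

For a fixed set $B$ of at most $\beta W$ rows and any vector $x$, we can find $y$ with $(\Em y)_b=x_b$ for all $b\in B$ in $\Oh(W)$ operations. Indeed, by removing rows one at a time we can order $B$ as $b_1,b_2,\dots$ and find columns $k_1,k_2,\dots$, where column $k_i$ is $1$ in row $b_i$ and $0$ in the later rows of $B$. Setting the other coordinates of $y$ to zero leaves a triangular system with unit diagonal and at most four terms per row.

Now use $\log_QW$ free axes as an index $b\in\{1,\dots,W\}$, and write the entries of $c_l$ as $c_l(b,\omega)$. For each $l$ and each $\omega$ allowed by thinness, let $\Theta_l(\omega)$ be the set of axes of $I_l$ on which $\omega$ is rare. Apply the above to $x=c_l(\cdot,\omega)$, with $B$ the set of $b$ for which $\Theta_l(\omega)$ is bad for $\sigma_b$. This gives
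\begin{align*}
c_l(b,\omega)=\sum_{k=1}^{W'}\Em_{b,k}\,y_l(k,\omega)+c'_l(b,\omega).
\end{align*}
Here $y_l$ and $c'_l$ are as thin as $c_l$, and $c'_l(b,\omega)=0$ unless $\Theta_l(\omega)$ is good for $\sigma_b$. By \eqref{eq:density} the cost is $\Oh(V\sum_l2^{-j_l})=\Oh(V)$.

The $W'$ sums $\sum_l\Mm_{I_l}y_l(k,\cdot)$ are tasks of stage $r+1$, of total volume at most $V/8$. Once they are solved, their contribution to $F$ costs $\Oh(V)$. It remains to compute $\sum_l\Mm_{I_l}c'_l(b,\cdot)$ for each $b$. From now on we fix $b$, and ``good'' refers to $\sigma_b$.

\emph{Step 3: routing all levels through one graph.} Erd\H{o}s and Sachs \cite{es} proved that for each $t\ge3$ there is a $D$-regular graph of girth at least $t$ with at most $4D^t$ vertices. Take $t=2L+3$. The edge set $\Ed$ then has size $\Oh(D^{2L})=\Oh(\sqrt j)$. At each vertex $\nu$, label the incident edges $f$ bijectively by the five-element subsets $\lambda(\nu,f)$ of $\{1,\dots,10\}$.

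By fixing the letters on $\Oh(\log j)$ further free axes, cut the sum into at least $|\Ed|$ equal slices. Collect them in groups of $|\Ed|$, completing the last group with zero arrays. This at most doubles the volume. A group consists of sums
\begin{align*}
F_e=\sum_l\Mm_{I_l}c_{l,e},\qquad e\in\Ed,
\end{align*}
where $c_{l,e}(\omega)=0$ unless $\Theta_l(\omega)$ is good. Among the remaining free axes reserve disjoint sets $U_f$, $f\in\Ed$, of $s$ axes each.

Give each edge $e$ a direction. The children of a directed edge are the $D-1$ other edges at its head, directed away from it. By the girth condition, the descendants of $e$ up to depth $L$ are distinct edges with distinct heads. Identify those up to depth $l$ with the nodes of $\mathcal{T}_l$. For every level $l$ and every descendant $f$ of depth $l$, exchange $U_f$ with the $s$ axes of $I_l$ that the sample assigns to the leaf $f$. These exchanges are disjoint, so they define an involution $\pi_e$ of the axes. It acts on arrays at no cost.

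For each $e$, $l$ and good $\Theta\subset I_l$, there are coefficients $a_{\nu,k},a_f\in\{0,\pm1\}$ such that
\begin{align}\label{eq:route}
\mathbf{1}[f=e]=\sum_{\nu\in f}\ \sum_{k\in\lambda(\nu,f)}a_{\nu,k}+a_f\qquad(f\in\Ed).
\end{align}
Moreover, $a_f=0$ unless $f$ is a good leaf, and $a_{\nu,k}=0$ unless $\nu$ is the head of an inner node.

To construct them, start with $a_e=1$ and all other coefficients zero, and go down the tree. Suppose that a good inner node $f$ with head $\nu$ has $a_f=\epsilon\ne0$. Choose $k\in\lambda(\nu,f)$ outside the label of the bad child, if there is one. This is possible because the labels at $\nu$ are distinct sets of equal size. Set $a_{\nu,k}=\epsilon$ and $a_f=0$, and set $a_{f'}=-\epsilon$ for each child $f'$ with $k\in\lambda(\nu,f')$. This preserves \eqref{eq:route}, and all these children are good.

\emph{Step 4: the new tasks.} Let $c^{\nu,k}_{l,e}$ and $c^f_{l,e}$ be obtained by multiplying each entry $c_{l,e}(\omega)$ by the coefficient $a_{\nu,k}$, respectively $a_f$, that belongs to $(e,l,\Theta_l(\omega))$. Let $K_l\subset I_l$ be the set of sampled axes and $I'_l=I_l\setminus K_l$. Note that $|K_l|\le s_l$ and that every $\pi_e$ fixes the axes in $I'_l$. Multiply \eqref{eq:route} by $c_{l,e}(\omega)$, apply $\pi_e\Mm_{I_l}$ to the resulting identity of arrays, and sum over $l$ and $e$. We get
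\begin{align}\label{eq:assemble}
\pi_fF_f=\sum_{\nu\in f}\ \sum_{k\in\lambda(\nu,f)}Y_{\nu,k}+\Mm_{U_f}Z_f,
\end{align}
where
\begin{align*}
Y_{\nu,k}&=\sum_l\Mm_{I'_l}\Big(\sum_e\pi_e\Mm_{K_l}\,c^{\nu,k}_{l,e}\Big),\\
Z_f&=\sum_l\Mm_{I'_l}\Big(\sum_e\pi_e\Mm_{K_l\setminus\pi_e(U_f)}\,c^f_{l,e}\Big).
\end{align*}
For $Z_f$ we used that $c^f_{l,e}$ vanishes unless $f$ has depth $l$ below $e$, in which case $\pi_e(U_f)\subset K_l$.

The arrays in parentheses are $(I'_l,\theta j_l-(r+1)s_l)$-thin. Hence $Y_{\nu,k}$ and $Z_f$ are tasks of stage $r+1$, and \eqref{eq:density} applies to their inputs. Each pair $(l,e)$ contributes to $\Oh(D^l)$ of these inputs. Each contribution costs $\Oh(s_l2^{-j_l})$ operations per entry of $F_e$, because only axes outside $I'_l$ are transformed. Since $\sum_lD^ls_l2^{-j_l}=\Oh(1)$, all inputs are formed in $\Oh(V)$ operations, summed over all $b$ and all groups. Evaluating \eqref{eq:assemble} also costs $\Oh(V)$, since it has eleven terms and $|U_f|=s$ is constant.

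It remains to count the volume. There are ten arrays $Y_{\nu,k}$ per vertex, that is, $20/D$ per edge. Since $a_f$ is nonzero only at good leaves, the inputs of $Z_f$ vanish unless some letter on $U_f$ is rare. We split $Z_f$ into tasks by fixing the letters on $U_f$, and only a fraction at most $s\rho_0$ of these has to be solved. Together with Step 2, the new tasks have volume at most
\begin{align*}
\frac V8+2V\Big(\frac{20}{252}+\frac1{16}\Big)<\frac V2.
\end{align*}
This proves the claim.
\end{proof}

Notice that the individual terms of \eqref{eq:sum} are never computed at full size. All levels share the eleven terms of \eqref{eq:assemble}, and differ only in how far they travel in the graph. We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $0<\alpha<\alpha_0$, the product of an $n\times\lfloor n^\alpha\rfloor$ matrix $\Xm$ and an $\lfloor n^\alpha\rfloor\times n$ matrix $\Ym$ can be computed with $\Oh(n^2)$ additions, subtractions and multiplications. The same program works over every ring, and each of its multiplications is between a linear form in $\Xm$ and a linear form in $\Ym$.
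\end{theorem}

\begin{proof}
Choose an integer $\Gamma\ge252^4$ with $\alpha<\alpha_0(1-3/\Gamma)$. Put $\varepsilon=1/(3\Gamma)$ and $\theta=\varepsilon/12$, and take $\rho_0<1$ and $l_0$ from Theorem~\ref{thm:sum}. Consider the scheme of Theorem~\ref{thm:scheme}. Let $\Omega=\{1,\dots,p\}^2$ be its set of outputs, and put $Q=p^2$, $\kappa=|\Lambda|/Q\ge1$ and $\rho=|\Lambda_1|/Q$. As $h$ grows, $\kappa$ is polynomial in $h$, $\rho$ is exponentially small, and $\log_pq\to\alpha_0$. Also $5^{10}<4^{12}$. We can therefore fix $h$ so that
\begin{gather*}
\rho\le\rho_0,\qquad\kappa\rho^\theta\le\tfrac14,\qquad2\kappa\le p^{1/\Gamma},\\
2\le q^\varepsilon,\qquad|\Lambda|\le q^{12},\qquad(1-3/\Gamma)\log_pq>\alpha.
\end{gather*}
All these quantities are now constants.

The columns of $\Cm$ indexed by $\Lambda_1$ form an integer matrix of rank at most $\rho Q$. By the Smith normal form, there is an integer matrix $\Mm$ with integer inverse such that these columns of $\Mm^{-1}\Cm$ are supported on a common set of at most $\rho Q$ rows. We declare these rows to be the rare letters of $\Omega$.

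By padding we may assume that $n=p^J$, with $J$ large. Pairing the base-$p$ digits of the row and column indices makes $\Xm\Ym$ an array on $\Omega^J$, with $Q^J=n^2$ entries. Let $j=\lfloor(1-3/\Gamma)J\rfloor$. Then $q^j\ge n^\alpha$, and we pad the inner dimension to $q^j$. Choose disjoint blocks $I_{l_0},\dots,I_L$ with the sizes \eqref{eq:sizes}. They use at most $j+j/(\Gamma-1)+L$ axes, so at least $J/\Gamma$ axes are unused.

For $l=L,L-1,\dots,l_0-1$ we maintain a decomposition
\begin{align}\label{eq:invariant}
\Xm\Ym=\sum_{l'>l}\Mm_{I_{l'}}c_{l'}+R_l.
\end{align}
Here $c_{l'}$ is an $(I_{l'},\theta j_{l'})$-thin array that has been computed. For each choice of the letters on $I_{l+1}\cup\dots\cup I_L$, the corresponding slice of $R_l$ is the product of two computed matrices with inner dimension $q^{j_l}$. Their entries are linear forms in $\Xm$ and in $\Ym$, respectively. Initially $R_L=\Xm\Ym$.

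Let $l\ge l_0$ and consider one slice. Cut its left factor into tiles $\Am$ of size $p^{j_l}\times q^{j_l}$ by fixing the row digits outside $I_l$. Cut its right factor into tiles $\Bm$ in the same way. We apply the $j_l$-th Kronecker power of \eqref{eq:scheme} to every pair of tiles.

\emph{Linear forms.} For each tile, all the forms indexed by $\tau\in\Lambda^{j_l}$ are computed axis by axis in $\Oh(j_l(\kappa Q)^{j_l})$ operations. Each tile belongs to at least $p^{J/\Gamma}$ pairs, and each pair has $Q^{j_l}$ outputs. The cost over all slices is therefore
\begin{align*}
\Oh(n^2J\kappa^Jp^{-J/\Gamma})=\Oh(n^2J2^{-J}).
\end{align*}

Call $\tau$ \emph{heavy} if at least $\theta j_l$ of its coordinates lie in $\Lambda_1$, and \emph{light} otherwise.

\emph{Heavy products.} For a pair of tiles, let $P(\tau)=\varphi_\tau(\Am)\psi_\tau(\Bm)$ for heavy $\tau$, and $P(\tau)=0$ otherwise. Define $c_l$ on this pair as $(\Mm^{-1}\Cm)^{\otimes j_l}P$. The heavy products then contribute $\Mm_{I_l}c_l$ to $R_l$, and $c_l$ is $(I_l,\theta j_l)$-thin by the choice of the rare letters.

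To compute $c_l$, treat separately each possible set $T$ of coordinates lying in $\Lambda_1$, and apply $\Mm^{-1}\Cm$ one axis at a time. Every intermediate array has at most $(\rho Q)^{|T|}(\kappa Q)^{j_l-|T|}$ entries, where $|T|\ge\theta j_l$. Summed over all $T$, pairs and slices, the cost is
\begin{align*}
\Oh\big(n^2j_l(2\kappa\rho^\theta)^{j_l}\big)=\Oh(n^2j_l2^{-j_l}).
\end{align*}

\emph{Light products.} Fix the letters $o\in\Omega^{I_l}$. The number of light $\tau$ with $(\Cm^{\otimes j_l})_{o,\tau}\ne0$ is at most
\begin{align*}
2^{j_l}\,q^{\varepsilon j_l}\,|\Lambda|^{\theta j_l}\le q^{3\varepsilon j_l}\le q^{j_{l-1}}.
\end{align*}
The entries of $\Cm$ constructed in Theorem~\ref{thm:scheme} are $0$ or $1$, so these $\tau$ contribute $\sum_\tau\varphi_\tau(\Am)\psi_\tau(\Bm)$. As $\Am$ and $\Bm$ range over the tiles, this is a matrix product with inner index $\tau$, whose factors have already been computed. After padding with zeros, these products define $R_{l-1}$ and restore \eqref{eq:invariant}.

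Summed over $l$, the costs above are $\Oh(n^2)$. The last remainder $R_{l_0-1}$ has inner dimension at most $q^{\Gamma^{l_0}}=\Oh(1)$, and we compute it directly. Theorem~\ref{thm:sum} evaluates the sum in \eqref{eq:invariant} with $\Oh(Q^J)=\Oh(n^2)$ operations.
\end{proof}

The bound is optimal, since each of the $n^2$ outputs needs an operation of its own. As a further remark, the program can be generated in expected time polynomial in $n$. Indeed $j$ and $W$ are $\Oh(\log n)$, so the random choices in Steps 1 and 2 can be verified, and the graph in Step 3 found, by exhaustive search.

\section{Applications}

\subsection{Nearest neighbors with adaptive codes}

We recall the embedding of \cite{vm}. Given $\Phim\in\mathbb{R}^{\mpool\times n}$, a database signal $\uv$ is stored as the locations and signs of the $m$ entries of $\Phim\uv$ of largest magnitude. Its distance $d_H(\uv,\vv)$ to a query $\vv$ is the fraction of these locations at which $\Phim\vv$ has a different sign, with $\mathrm{sign}(0)=1$. The case $m=\mpool$ gives sign random projections \cite{charikar}. Detecting weakly correlated neighbors requires long codes. The next theorem shows that, within a polynomial range, their length does not affect the order of the cost.

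\begin{theorem}\label{thm:embedding}
Let $0<\alpha<\alpha_0$. Consider $N$ database signals and $N'$ queries in $\mathbb{R}^n$, and any matrix $\Phim$ with $\mpool\le\min(n,N,N')^\alpha$ rows. All projections, all adaptive codes and all $NN'$ distances $d_H(\uv,\vv)$ can be computed exactly with
\begin{align*}
\Oh\big(n(N+N')+NN'\big)
\end{align*}
arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Let $t=\min(n,N,N')$ and take the program of Theorem~\ref{thm:main} for $\langle t,\mpool,t\rangle$. Once the linear forms in $\Xm$ are computed, the rest is a linear program for $\Ym\mapsto\Xm\Ym$. By the transposition principle \cite[Ch.~13]{bcs}, a linear program yields one for the transposed map, with the same scalars and with size linear in the original number of operations, inputs and outputs. Hence $\mat{Z}\mapsto\Xm^T\mat{Z}$ costs $\Oh(t^2)$ for a $t\times t$ matrix $\mat{Z}$. We cut the matrix of signals into $t\times t$ blocks, multiply each by the corresponding columns of $\Phim$, and add the partial results. This gives all projections in $\Oh(n(N+N'))$ operations.

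Sorting the magnitudes costs $\Oh(\mpool\log\mpool)=\Oh(n)$ per signal. Let $\mat{p}_{\uv}$ equal $\mathrm{sign}(\Phim\uv)$ at the selected locations and zero elsewhere. Then
\begin{align*}
d_H(\uv,\vv)=\frac12-\frac1{2m}\,\mat{p}_{\uv}^T\,\mathrm{sign}(\Phim\vv).
\end{align*}
These inner products form a product $\langle N,\mpool,N'\rangle$. Applying Theorem~\ref{thm:main} to its $t\times t$ blocks costs $\Oh(NN')$.
\end{proof}

The bound has the order of the number of inputs plus outputs. Since the computation is exact, every guarantee known for a Gaussian $\Phim$ remains valid. In particular, by \cite{jl}, all pairwise Euclidean distances among $N$ signals can be approximated within a factor $1\pm\epsilon$, with high probability, in $\Oh(nN+N^2)$ operations, provided that $\epsilon^{-2}\log N\le\min(n,N)^{0.172}$.

\subsection{Multiclass linear classifiers}

The compressed classifier of \cite{vm} uses the $k$ weight vectors as reference signals and assigns a feature vector to the class with the nearest code. By Theorem~\ref{thm:embedding}, a batch of $N$ feature vectors in $\mathbb{R}^n$ is classified in $\Oh(n(k+N)+kN)$ operations whenever $\mpool\le\min(n,k,N)^{0.172}$. If instead the features are short, namely $n\le\min(k,N)^{0.172}$, Theorem~\ref{thm:main} gives all the uncompressed scores in $\Oh(kN)$ operations.

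\section{Conclusions}

We have shown that thin matrix products need only a constant number of ring operations per output, for every exponent below Coppersmith's $\alpha_0$. Batches of signals can therefore be embedded and compared at a cost proportional to the size of the data, with no change to the embedding. The result is asymptotic. Its constant is enormous, and we have not analyzed memory addressing or numerical stability. Reducing the constant, and reaching the larger exponents for which $n^{2+o(1)}$ operations are known to suffice, are left open.

\end{document}
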